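\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\expD}{\exp_{\le D}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{How Many Subjects Does Integration Save?\\ Joint Semi-Symmetric Tensor PCA without Node Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint semi-symmetric tensor PCA integrates several networks per subject, assuming that nodes correspond across subjects. We remove this assumption and find how the required number $N$ of subjects depends on the modalities that are integrated. In our model the noise is Gaussian, and each subject has its own $p$ randomly sampled nodes, common to its modalities. There are $M$ weak rank-one modalities with centered loadings, too faint to be recovered from one subject. If the loading vectors take $k>M$ generic values, the local minimax rate for their distribution is $\min\{1,\sqrt{p^{\kappa}/N}\}$ for $N\le\exp(p^{1/3})$, and a polynomial-time algorithm attains it. The exponent is explicit. It equals $k-1$ for one modality, is about $\sqrt{3k/2}$ for two, and has order $k^{1/M}$ for $M$. Thus an arbitrarily faint second modality can save a power of $p$. We also allow anchor modalities of any fixed strength, with known kernels, that resolve the nodes into coarse groups. If the weak loadings are centered within groups, the exponent for consistency follows the same formula, with $k$ the largest number of loading values in a group. The lower bound needs no small-signal condition. It holds whenever the weak modalities remain unrecoverable, given the anchors, after an arbitrarily small enhancement of the data.
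\end{abstract}

\section{Introduction}

Large imaging studies record a structural network, a functional network, and often several more for each of thousands of people. For such data, Liu, Zheng, Zhang and Allen \cite{LZZA} proposed joint, integrative semi-symmetric tensor PCA (JisstPCA). Each modality has its own low-rank network factor, and all modalities share the subject scores.

Two questions remain after that work. First, the model requires node $a$ to be the same brain region in every subject, and its authors name differing parcellations as a future direction. Second, their error bound for the network factor of one modality does not involve the other modality. It therefore does not say whether integration helps to learn networks.

These questions are linked. With common nodes there is little to gain. Consider a rank-one factor whose eigenvalue in a typical subject is a fixed fraction of the noise level. Theorem 2 of \cite{LZZA} then gives consistency from one modality as soon as $N\to\infty$ and $\log N=o(p)$. Without common nodes, networks cannot be averaged across subjects. We show that the sample size then becomes a power of $p$, and that integration changes the exponent.

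\subsection{JisstPCA with Subject-Specific Parcellations}

The $N$ subjects are independent, and each is generated as follows.

The subject has a score $u\sim\nu$, where $\nu$ is supported on $[-B,B]$ and is normalized by $\E u^4=1$. Independently of $u$, its $p$ nodes carry i.i.d.\ hidden pairs $(x_a,y_a)$. The \emph{group} $x_a\in[G]$ has a known law with full support. Given $x_a=g$, the \emph{loading} $y_a\in\R^M$ has a law $\mu_g$ with mean zero, supported on $\{\|y\|\le B\}$. For $a<b$ we observe
\begin{equation}\label{model}
\begin{aligned}
X_{\ell,ab}&=p^{-1/2}K_\ell(x_a,x_b;u)+\text{noise}, &&\ell=1,\dots,J,\\
Y_{m,ab}&=p^{-1/2}\,u\,y_{am}y_{bm}+\text{noise}, &&m=1,\dots,M,
\end{aligned}
\end{equation}
with independent standard normal noise. Everything except $p$ and $N$ is fixed.

We call the $X_\ell$ \emph{anchors}. Their kernels $K_\ell$ are known, bounded and symmetric, with no restriction on size or rank. The case $G=1$, $J=0$ has no anchors. The $Y_m$ are the \emph{weak modalities}. They follow the single-factor, rank-one JisstPCA model, except that the rows of the network factors are sampled afresh for each subject.

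The centering of $\mu_g$ is essential, since otherwise node degrees would carry information about the loadings. For $G=1$ it is the population version of projecting out the all-ones vector, as \cite{LZZA} recommend for adjacency matrices.

Without node labels, what remains of the network factors is the distribution $\mu=(\mu_1,\dots,\mu_G)$ of their rows, up to the sign of each coordinate. This is our target.

\paragraph{Main contributions.}
Section~\ref{sec:alg} gives an estimator based on subgraph statistics weighted by the anchors. Theorem~\ref{thm:info} bounds the information in one subject about the high moments of $\mu$. It allows anchors of any fixed strength and holds up to the recovery threshold of the weak modalities. Theorem~\ref{thm:main} combines the two to find the exact exponent of the sample size, locally around a generic finitely supported $\mu$.

The two kinds of modality help in different ways. Anchors divide the loading values among groups. Weak modalities raise the dimension in which those values lie, which turns an exponent linear in $k$ into one of order $k^{1/M}$.

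\subsection{Related Works}

Graphon estimation from unaligned networks is studied in \cite{Xu,SR}. Abbe, Li and Sly \cite{ALS} learn the part of a sparse graphon above the Kesten--Stigum threshold from one network. Our weak modalities lie below the corresponding threshold. Among recent papers, the closest are Dan \cite{Dan}, on the number of unaligned graphs needed for two-sample testing, and \cite{Bdry}, on learning from several networks at the recovery boundary. To our knowledge, the dependence of the exponent on the modalities has not been determined before, nor has a bound of the order in Theorem~\ref{thm:info} been proved in the presence of recoverable modalities.

Work on multi-view spiked models, such as \cite{YSL,TMZK}, locates the thresholds at which one sample becomes informative. Below the threshold, El Alaoui, Krzakala and Jordan \cite{EKJ} and Mossel, Sly and Sohn \cite{MSS} find the limiting likelihood ratio for spiked Wigner and block models. That limit depends only on second moments. We need the likelihood ratio to every polynomial order in $1/p$.

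In orbit recovery and mixture models, the first moment that identifies the parameter governs the sample size \cite{BRW,WY,BBE}. We borrow this moment-matching viewpoint. Here the signal strength is fixed, and the cost of a moment is a power of the network size.

Several of our tools are known. Graph moments for network models go back to \cite{BCL}. Truncating the likelihood by posterior overlap is used in \cite{MSS}, and large deviations of overlaps in \cite{EKJ}. The interpolation in Lemma~\ref{lem:stab} is from \cite{KXZ}. The lower-tail argument in Lemma~\ref{lem:poly} is Talagrand's \cite{Tal}.

\section{Algorithm}\label{sec:alg}

\subsection{Notation}

For $\beta\in\mathbb N^M$, let $\mu_g[y^\beta]$ be the corresponding moment, whose order is $|\beta|$. We write $P_\mu$ for the law of one subject's data and $Q$ for pure noise. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Our loss is
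\[
W(\mu,\mu')=\max_g W_1(\mu_g,\mu'_g),
\]
where $W_1$ is the Wasserstein distance. The symbol $\odot$ denotes the entrywise product. Constants $c,C>0$ do not depend on $p$ or $N$.

\subsection{Graph-Moment JisstPCA}

The anchors enter the algorithm only through node weights.

\begin{assump}[Anchors resolve the groups]\label{as:anchor}
There are uniformly bounded statistics $f_{g,a}=f_{g,a}(X)$ such that
\[
b_p:=\frac1p+\E\max_{g,h}\Big|\frac1p\sum_a f_{g,a}1\{x_a=h\}-1\{g=h\}\Big|\longrightarrow0 .
\]
If $G=1$, we take $f_{1,a}=1$ and set $b_p=0$.
\end{assump}

This does not require accurate classification of individual nodes. For example, let $K_1(g,h;u)=uv_gv_h$ with distinct $v_g>0$ and $u\ge u_0>0$. The sum of all entries of $X_1$ estimates $u$. The normalized degree $p^{-1/2}\sum_bX_{1,ab}$ is asymptotically normal, with a mean that depends on the group. Normal densities with distinct means are linearly independent, so a dual basis in their span, evaluated at the degrees, provides the weights.

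A \emph{motif} $F$ is a simple graph whose edges have colors in $[M]$ and whose vertices $v$ have labels $g(v)\in[G]$. Let $e$ and $n$ be its numbers of edges and vertices. Let $\beta(v)$ count the edges of each color at $v$. Define
\[
t(F)=\E[u^e]\prod_v\mu_{g(v)}[y^{\beta(v)}],\qquad
T_F=\frac{p^{e/2}(p-n)!}{p!}\sum_{\iota}\prod_vf_{g(v),\iota(v)}\prod_{(v,v',m)\in F}Y_{m,\iota(v)\iota(v')},
\]
where $\iota$ runs over the injections of the vertices into $[p]$. We will see that $T_F$ estimates $t(F)$ with variance $O(p^{e-n})$.

For $|\beta|\ge2$ and $g\in[G]$, build a motif $F_{\beta,g}$ as follows.
\begin{itemize}
\item Join a center labeled $g$ to $|\beta|$ new vertices, using $\beta_m$ edges of color $m$.
\item If $|\beta|$ is odd, join three of these vertices to one further vertex by edges of color $1$.
\item Match the remaining neighbors of the center in pairs by edges of color $1$.
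\item If the number of edges is odd, subdivide one edge that avoids the center.
\end{itemize}
All vertices other than the center have label $1$. Then $e$ is even and $e-n=\lceil|\beta|/2\rceil-1$. Put $\sigma_m=\mu_1[y_1y_m]$ and $\tau=\mu_1[y_1^3]$, where the subscripts on $y$ denote coordinates. With $i\in\{0,1\}$ the number of subdivisions,
\begin{equation}\label{eq:flower}
t(F_{\beta,g})=\mu_g[y^\beta]\cdot\E[u^e]\,\sigma_1^{i}\,\tau^{1\{|\beta|\text{ odd}\}}\prod_m\sigma_m^{\beta_m}.
\end{equation}

Generically $\tau$ and all $\sigma_m$ are nonzero, and we choose the signs of the coordinates to make them positive. The nuisance factors in \eqref{eq:flower} are then determined by motifs with all labels equal to $1$:
\begin{itemize}
\item The $4$-cycle of color $1$ gives $\sigma_1^4$.
\item An even $e$-cycle of color $1$ gives $\E[u^e]\sigma_1^e$.
\item The $4$-cycle with one edge recolored $m$ gives $\sigma_1^2\sigma_m^2$.
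\item The motif $F_{(3,0,\dots,0),1}$ gives $\E[u^6]\sigma_1^3\tau^2$.
\end{itemize}

\begin{alg}\label{alg}
Input: the data, an integer $\kappa\ge1$, and a compact set $\cU$ of candidates.
\begin{enumerate}
\item Average $T_F$ over subjects, for the $F_{\beta,g}$ with $2\le|\beta|\le2\kappa+2$ and the cycles above.
\item Solve for the nuisance factors, and then for the moments in \eqref{eq:flower}.
\item Return an element $\hat\mu$ of $\cU$ whose moments of order at most $2\kappa+2$ are closest to these estimates.
\end{enumerate}
If a denominator or radicand in Step 2 is not positive, return any element of $\cU$.
\end{alg}

The algorithm does not need $\nu$. Given the weights, Step 1 takes polynomial time. For laws with a fixed number of atoms, Step 3 has fixed dimension, and a grid search of polynomial size suffices.

\section{Theoretical Guarantees}

\subsection{Information Bound at Any Anchor Strength}

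We enhance the experiment slightly. For $\eta>0$, let $Y^+$ be $Y$ with its mean multiplied by $1+\eta$. Let $\Xi_a=\eta\,\mathbf e_{x_a}+\mathcal N(0,I_G)$ be a faint extra observation of the group of node $a$, where $\mathbf e_g$ is a standard basis vector. Conditionally on $u$, define
\[
D_p(\mu,u)=\KL\big(\mathrm{law}(X,\Xi,Y^+)\,\big\|\,\mathrm{law}(X,\Xi)\otimes Q\big).
\]

\begin{assump}[Below the recovery threshold]\label{as:weak}
For some $\eta>0$, $\sup_{u\in\operatorname{supp}\nu}D_p(\mu,u)=o(p)$.
\end{assump}

By the I-MMSE identity, $D_p=o(p)$ says that the mean of the weak networks cannot be estimated better than by zero, at any strength below that of $Y^+$. For $G=M=1$ and $u\equiv1$, the assumption says that the signal is strictly below the information-theoretic threshold of \cite{LM}. It always holds if $\sup|u|\cdot\sup\|y\|^2<1$, as shown after Lemma~\ref{lem:mom}. The anchors may be far above their own threshold.

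\begin{thm}\label{thm:info}
Let $\mu$ satisfy Assumption~\ref{as:weak}, and fix an integer $\kappa\ge1$. There are $\delta,c,C>0$ with the following property. Suppose that $W(\mu,\mu')\le\delta$, and that $\mu_g$ and $\mu'_g$ have the same moments of order at most $2\kappa$ for every $g$. Then, for all large $p$,
\[
H^2(P_\mu,P_{\mu'})\le C\,W(\mu,\mu')^2\,p^{-\kappa}+Ce^{-c\sqrt p}.
\]
\end{thm}

\textbf{Proof sketch.} We condition on the anchors. The loadings then have a dependent prior that we cannot compute. We only need one feature of it, namely the overlap between two posterior draws of the groups. Assumption~\ref{as:weak} forces this overlap below a stability threshold, except with exponentially small probability. It follows that the conditional likelihood ratio is close to a polynomial and has bounded negative moments. The Hellinger distance thus reduces to a four-term difference of expectations, which we estimate by replacing one node at a time. A parity cancellation supplies the last factor $p^{-1/2}$.

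\begin{rmk}
By data processing, the bound also holds when only linear combinations of the networks in \eqref{model} are observed. It thus covers higher-rank networks that contain both strong and weak factors, provided Assumption~\ref{as:weak} holds for the networks before they are combined.
\end{rmk}

\subsection{Special Case: Finitely Many Loading Values}

For $k>M$, define
\[
\kappa_M(k)=\min\Big\{\kappa\ge1:\ \binom{M+2\kappa+2}{M}\ge k(M+1)\Big\},
\]
with two exceptions: $\kappa_2(5)=\kappa_4(14)=2$. Then $\kappa_1(k)=k-1$. For fixed $M$ and $k\to\infty$, we have $\kappa_M(k)\sim\frac12((M+1)!\,k)^{1/M}$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\kappa_M(k)$&$M=1$&$M=2$&$M=3$&$M=4$\\
\midrule
$k=7$&6&2&1&1\\
$k=17$&16&4&2&2\\
$k=68$&67&9&4&3\\
\bottomrule
\end{tabular}
\end{center}

Fix $k_1,\dots,k_G>M$. Consider the family of $\mu$ in which each $\mu_g$ is centered and has $k_g$ atoms in the open ball of radius $B$. ``Almost every'' refers to Lebesgue measure on the atoms and weights in this family.

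\begin{thm}\label{thm:main}
Let $\kappa=\kappa_M(\max_gk_g)$. For almost every $\mu$, and every sufficiently small closed ball $\cU$ around $\mu$ in this family, the following hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:anchor}, Algorithm~\ref{alg} satisfies
\[
\sup_{\mu'\in\cU}\E_{\mu'}W(\hat\mu,\mu')\le C\big(\min\{1,\sqrt{p^\kappa/N}\}+b_p\big).
\]
\item[(b)] If $\mu$ satisfies Assumption~\ref{as:weak}, then for large $p$ and $N\le\exp(p^{1/3})$, every estimator satisfies
\[
\sup_{\mu'\in\cU}\E_{\mu'}W(\hat\mu,\mu')\ge c\min\{1,\sqrt{p^\kappa/N}\}.
\]
\end{enumerate}
Under both assumptions, as $p\to\infty$, uniformly consistent estimation on $\cU$ is possible if and only if $N/p^{\kappa}\to\infty$.
\end{thm}

For $G=1$ we have $b_p=0$, so the two bounds match. For any $G$, the strength of the anchors affects the constants and the validity of the assumptions, but not the exponent. The next result compares two experiments with the same target.

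\begin{cor}[Gain from integration]\label{cor}
Let $G=1$ and $k>M$. For almost every $k$-atom law $\mu$ that satisfies Assumption~\ref{as:weak}, consider uniformly consistent estimation of the law of the first loading coordinate, on a small ball around $\mu$. From $Y_1$ alone, this requires $N/p^{k-1}\to\infty$. From $Y_1,\dots,Y_M$, the condition $N/p^{\kappa_M(k)}\to\infty$ suffices.
\end{cor}

With $17$ loading values, a second modality reduces the requirement from $p^{16}$ to $p^4$, however small its fixed strength.

\begin{rmk}[Removing the localization]\label{rmk:global}
Suppose that, for every $g$, we have $\binom{M+2\kappa+2}{M}>k_g(M+1)$ and $(2\kappa+2,M,k_g)\notin\{(6,2,9),(4,3,8)\}$. Then (a) remains true, up to signs of coordinates, when Step 3 searches all centered laws with at most $k_g$ atoms in group $g$. This condition always holds for $M=1$. It holds for every $M$ if $\kappa$ is replaced by $\kappa+1$.
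\end{rmk}

\subsection{Beyond the Threshold}

For one weak modality and constant scores, the polynomial decay in Theorem~\ref{thm:info} stops once recovery becomes possible.

\begin{prop}\label{prop}
Let $M=1$ and $u\equiv1$. Suppose that, under $\mu$ and for all large $p$,
\[
\KL\big(\mathrm{law}(X,Y)\,\|\,\mathrm{law}(X)\otimes Q\big)\ge cp .
\]
If the marginal law of $y_a$ under $\mu'$ is not a rescaling, by any real number, of its law under $\mu$, then $\liminf_pH^2(P_\mu,P_{\mu'})>0$.
\end{prop}

\section{Discussion}

Without node correspondence, second moments of the weak loadings remain cheap to learn, because they are read from cycles. Each further pair of moment orders costs a factor $p$ in the number of subjects. Integration helps because additional modalities let low-order mixed moments do the work of high-order marginal ones. The size of the exponents also shows how much is gained by registering subjects to a common atlas.

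Our results have limits. The lower bound is for Gaussian noise and exactly centered loadings. The exact exponent is local, generic, and restricted to rank-one weak modalities. We do not treat the critical point. We also do not determine what efficient algorithms need when a weak modality is recoverable only by exhaustive search.

\appendix
\section{Proof of Main Results}

\subsection{Additional Notations and Standard Facts}

Let $L_S(Z)=\exp(\ip{S,Z}-\|S\|^2/2)$ and $\expD(s)=\sum_{j\le D}s^j/j!$. For $f\in L^2(Q)$, let $f_j$ be its Hermite component of degree $j$, and put $f^{\le D}=\sum_{j\le D}f_j$. Function norms are taken under $Q$. We use four facts.

\textbf{(F1)} The degree-$j$ components of $L_S$ and $L_{S'}$ have inner product $\ip{S,S'}^j/j!$.

\textbf{(F2)} (I-MMSE \cite{GSV}.) Suppose one block of the data is $\sqrt\gamma\,T+\text{noise}$. The derivative in $\gamma$ of the divergence from pure noise is $\frac12\E\|\E[T\mid\text{data}]\|^2$. This equals half the expected inner product of two independent posterior draws of $T$.

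\textbf{(F3)} (Gaussian hypercontractivity.) For $\rho\ge1$, we have $\|f\|_{1+\rho}^2\le\sum_j\rho^j\|f_j\|_2^2$.

\textbf{(F4)} For fixed $u$, the experiments to which we apply this fact have the form $Z=T+\text{noise}$, where $T$ is a function of the i.i.d.\ node variables and $\|T\|^2\le Cp$. Let $L=\E L_T$. Let $\tilde T$ be $T$ with some blocks multiplied by factors in $[0,2]$. For each $\delta'>0$, the variable $\log L(\tilde T+\text{noise})$ is within $\delta'p$ of its mean, except with probability $Ce^{-cp}$. That mean is at most $\KL(\mathrm{law}(\tilde T+\text{noise})\|Q)$, with equality if $\tilde T=T$.

To verify (F4), note that $\log L$ is $C\sqrt p$-Lipschitz in the noise. Changing one node changes $\ip{\tilde T,T'}$ by at most $C$, uniformly over possible signals $T'$. It therefore changes $\log L$ by at most $C$. Gaussian concentration and McDiarmid's inequality give the first claim. The second is the Gibbs variational inequality, since $\E_QL=1$.

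\subsection{Proof of Theorem \ref{thm:info}}

We may take $\eta\le1$. Throughout this subsection we condition on $u$, and all constants are uniform in $u$ and $\mu'$. Write $S$ for the mean of $Y$.

Let $\Sigma(g)$ be the covariance of $\mu_g$, which is also that of $\mu'_g$. Put
\[
\hat\Sigma=\E[\Sigma(x_1)\mid X,\Xi],\qquad V^*=\E[\hat\Sigma\odot\hat\Sigma].
\]
The matrix $V^*$ is symmetric with nonnegative entries.

\begin{lem}[Stability]\label{lem:stab}
For large $p$, $u^2\|V^*\|\le(1+\eta)^{-1}$.
\end{lem}

\begin{proof}
Let $\lambda=(1+\eta)|u|$, which we may assume positive, and let $s\in[0,1]^M$. For $t\in[0,1]$, observe $(X,\Xi)$ together with
\[
\sqrt t\,\lambda\, y_{am}y_{bm}/\sqrt p+\text{noise},\qquad \sqrt{(1-t)s_m}\,y_{am}+\text{noise}.
\]
Let $\Phi(t)$ be the divergence from the law in which these additional observations are pure noise. Then $\Phi(1)=D_p(\mu,u)$.

Let $R_m=p^{-1}\sum_ay_{am}y'_{am}$ be the overlap of two posterior draws. By (F2),
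\[
\Phi'(t)\ge p\sum_m\E\Big[\frac{\lambda^2R_m^2}4-\frac{s_mR_m}2\Big]-C\ge-\frac{p\|s\|^2}{4\lambda^2}-C .
\]

To bound $\Phi(0)$, consider the node observations $z_{am}=\sqrt{rs_m}\,y_{am}+\text{noise}$ for $r\in[0,1]$. The statistic $U=\sum_{m'}\hat\Sigma_{mm'}\sqrt{rs_{m'}}\,z_{1m'}$ satisfies
\[
\E[y_{1m}U]=r(V^*s)_m,\qquad \E U^2\le r(V^*s)_m+C\|s\|^2.
\]
The squared posterior mean of $y_{1m}$ therefore has expectation at least
\[
2\E[y_{1m}U]-\E U^2\ge r(V^*s)_m-C\|s\|^2 .
\]
Integrating (F2) over $r$ gives $\Phi(0)\ge\frac p4s^\top V^*s-Cp\|s\|^3$. Hence
\[
\frac{D_p(\mu,u)}p\ge\frac14\big(s^\top V^*s-\lambda^{-2}\|s\|^2\big)-C\|s\|^3-\frac Cp.
\]
Suppose $\lambda^2\|V^*\|>1+\eta$. Taking $s$ to be a small fixed multiple of a nonnegative unit top eigenvector of $V^*$ gives $D_p\ge cp-C$. For large $p$ this contradicts Assumption~\ref{as:weak}.
\end{proof}

We now give the statistician some extra data. For $m\le m'$ and each node $a$, reveal $\theta\,\Sigma_{mm'}(x_a)+\text{noise}$. Choose the constant $\theta>0$ so small that these observations, even with any of their means doubled, can be simulated from $\Xi$ by a linear map and added noise. Let $\cA$ consist of $X$ and these observations. The law of $(x,\cA)$ is the same under $\mu$ and $\mu'$.

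Let $x,x'$ be independent posterior draws of the group vector given $\cA$, and set
\[
V=\frac1p\sum_a\Sigma(x_a)\odot\Sigma(x'_a).
\]

\begin{lem}[Overlap of the groups]\label{lem:group}
There is $\varrho<1$ such that $\bbP(u^2\|V\|>\varrho)\le Ce^{-cp}$.
\end{lem}

\begin{proof}
We may take $x$ to be the true group vector. Fix $m\le m'$, and let $T^\circ=(\theta\Sigma_{mm'}(x_a))_a$ be the corresponding block of the mean of $\cA$. Let $\phi(t)$ be the divergence of $\cA$ from pure noise when this block is multiplied by $t$. By (F2) and data processing,
\[
0\le \phi'(t)\le t\,\theta^2p\,V^*_{mm'}\qquad(0\le t\le2).
\]

Let $L_\cA$ be the likelihood ratio of $\cA$. For $|\gamma|\le1$,
\[
\E\big[e^{\gamma\theta^2pV_{mm'}}\mid x,\cA\big]=\frac{L_\cA(\cA+\gamma T^\circ)}{L_\cA(\cA)}.
\]
By (F4), the logarithm of this ratio is at most $\phi(1+\gamma)-\phi(1)+\delta'p$, except with probability $Ce^{-cp}$. The increment of $\phi$ is at most $\gamma(1+\gamma)\theta^2pV^*_{mm'}$ for $\gamma>0$, and is nonpositive for $\gamma<0$.

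Apply Markov's inequality with both signs, choosing first $|\gamma|$ and then $\delta'$ small. For any fixed $\gamma'>0$, we obtain $|V_{mm'}|\le V^*_{mm'}+\gamma'$ except with probability $Ce^{-cp}$. When this holds for all entries, $\|V\|\le\|V^*\|+M\gamma'$. Lemma~\ref{lem:stab} completes the proof.
\end{proof}

Given $(x,x')$, draw loadings $y,y'$ independently from their conditional laws. Define
\[
\zeta_a=\frac{|u|}{\sqrt p}\,y_a\odot y'_a,\qquad w=\sum_a\zeta_a,\qquad O=\sum_{a<b}\ip{\zeta_a,\zeta_b}=\ip{S,S'}.
\]
Since $2O=\|w\|^2-\sum_a\|\zeta_a\|^2$, we have
\begin{equation}\label{eq:Ow}
\tfrac12\|w\|^2-C\le O\le\tfrac12\|w\|^2\le Cp .
\end{equation}

We also need \emph{hybrids} of this construction. In a hybrid, each $y_a$ and each $y'_a$ may be drawn under either $\mu$ or $\mu'$. Each $\zeta_a$ may also be multiplied by an independent random sign or replaced by zero. Given $(x,x')$, the $\zeta_a$ of a hybrid are independent, centered and of size $O(p^{-1/2})$. Moreover $\mathrm{Cov}(w)\preceq u^2V$, and \eqref{eq:Ow} holds with $O=\sum_{a<b}\ip{\zeta_a,\zeta_b}$. From now on, $D=\lfloor\sqrt p\rfloor$.

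\begin{lem}[Exponential moments]\label{lem:mom}
There are $\rho>1$ and $\varepsilon>0$ such that, for $\cA$ outside an event of probability $Ce^{-cp}$, every hybrid satisfies the following conditionally on $\cA$. For each fixed $C_1$,
\[
\E[e^{\rho|O|+C_1\|w\|};\,O\le\varepsilon p]\le C,\qquad
\bbP(O>\varepsilon p)\le Ce^{-cp},\qquad
\E[\expD(\rho|O|)e^{C_1\|w\|}]\le C.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:group} and Markov's inequality, $\bbP(u^2\|V\|>\varrho\mid\cA)\le e^{-c_1p}$ outside such an event. Choose $\rho>1$ with $\rho^3\varrho<1$.

Suppose $u^2\|V\|\le\varrho$. Bernstein's inequality and a fine net of the unit sphere of $\R^M$ give
\[
\bbP(\|w\|^2>2s\mid x,x')\le Ce^{-\rho^2s}\qquad(0\le s\le\varepsilon p)
\]
if $\varepsilon$ is small. Decrease $\varepsilon$ so that $\rho^2\varepsilon\le c_1$. Then $\bbP(O>s\mid\cA)\le Ce^{-\rho^2s}$ on the same range.

Together with \eqref{eq:Ow}, this proves the first two bounds. The third follows because $\expD(\rho|O|)e^{C_1\|w\|}\le e^{o(p)}$ deterministically.
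\end{proof}

We can now check the sufficient condition stated after Assumption~\ref{as:weak}. Whatever data we condition on to draw $(x,x')$, the vector $w$ is sub-Gaussian with variance proxy $u^2\sup\|y\|^4$. If this is uniformly below $1$, then $\E e^{(1+\eta)^2O}\le C$ for small $\eta$. The divergence $D_p$ is at most the logarithm of this second moment.

Let $L=\E[L_S\mid\cA]$ be the conditional likelihood ratio of $Y$, under either $\mu$ or $\mu'$.

\begin{lem}[Polynomial approximation and lower tail]\label{lem:poly}
Let $\delta$ be small enough. For $\cA$ outside an event of probability $Ce^{-cp}$,
\[
\|L-L^{\le D}\|_1\le Ce^{-c\sqrt p},\qquad \E_QL^{-s}\le C_s\quad\text{for every fixed }s>0.
\]
\end{lem}

\begin{proof}
\emph{Step 1: continuity.} Let $\bar L_\mu$ be the likelihood ratio of $(X,\Xi,Y^+)$ under $\mu$. Couple $\mu$ and $\mu'$ optimally within each group. Changing one loading by a vector $d$ changes $\log\bar L_\mu$ by at most $C\|d\|$. The Gibbs inequality therefore gives
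\[
\E_{\mu'}\log\bar L_{\mu'}\ge\E_{\mu'}\log\bar L_\mu\ge\E_\mu\log\bar L_\mu-Cp\,W(\mu,\mu'),
\]
and the same holds with $\mu$ and $\mu'$ exchanged. The law of $(X,\Xi)$ is common to both, so
\[
|D_p(\mu,u)-D_p(\mu',u)|\le Cp\,W(\mu,\mu').
\]
For small $\delta$ and large $p$, both divergences are at most $\eta\varepsilon p/4$.

\emph{Step 2: truncation.} Define the event
\[
\cE=\{(S,Y):\ L(Y+\eta S)\le e^{\eta\varepsilon p/2}\}.
\]
The function $L$ is the likelihood ratio of $(\cA,Y)$ divided by that of $\cA$. By (F4), the chain rule and data processing, $\log L(Y+\eta S)$ concentrates around a mean that is at most $D_p$. Thus $\bbP(\cE^c)\le Ce^{-cp}$.

Fix $\cA$ such that Lemma~\ref{lem:mom} applies and $\bbP(\cE^c\mid\cA)\le Ce^{-cp}$. All expectations below are conditional on $\cA$. Since $L(Y+\eta S)=\E_{S'}[L_{S'}(Y)e^{\eta O}]$, on $\cE$ we have
\begin{equation}\label{eq:far}
\E_{S'}[L_{S'}(Y);\,O>\varepsilon p]\le e^{-\eta\varepsilon p/2}.
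\end{equation}
Let $\tilde L(Y)=\E_S[L_S(Y)1_\cE]$. Then $\|L-\tilde L\|_1\le Ce^{-cp}$. Splitting at $O=\varepsilon p$ and using \eqref{eq:far} gives
\begin{equation}\label{eq:second}
\|\tilde L\|_2^2\le\E[e^O;\,O\le\varepsilon p]+e^{-\eta\varepsilon p/2}\le C.
\end{equation}

\emph{Step 3: approximation.} By (F1), $\|L^{\le D}\|_2^2=\E\expD(O)\le C$. Also $|e^O-\expD(O)|\le\rho^{-D}e^{\rho|O|}$. Lemma~\ref{lem:mom} and \eqref{eq:second} therefore give
\[
\|\tilde L\|_2^2\le\|L^{\le D}\|_2^2+Ce^{-c\sqrt p}.
\]

A polynomial $f$ of degree at most $D$ satisfies $\|\partial_Sf\|_2\le\sqrt D\|S\|\|f\|_2$. Taylor's formula then gives
\[
\|f(S+\cdot)\|_2\le e^{\sqrt D\|S\|}\|f\|_2\le e^{Cp^{3/4}}\|f\|_2.
\]
By Cauchy--Schwarz under the joint law of $(S,Y)$,
\[
|\ip{L-\tilde L,L^{\le D}}|=|\E[1_{\cE^c}L^{\le D}(Y)]|\le Ce^{-cp}.
\]
The first claim now follows from the identity
\[
\|\tilde L-L^{\le D}\|_2^2=\|\tilde L\|_2^2-\|L^{\le D}\|_2^2+2\ip{L-\tilde L,L^{\le D}}.
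\]

\emph{Step 4: lower tail.} Let $\tilde m(Y)=\E_S[S\,L_S(Y)1_\cE]$. The argument for \eqref{eq:second} gives
\[
\E_Q\|\tilde m\|^2\le\E[|O|e^O;\,O\le\varepsilon p]+Cp\,e^{-\eta\varepsilon p/2}\le C.
\]
By the Paley--Zygmund and Markov inequalities, the set $A=\{\tilde L\ge1/2,\ \|\tilde m\|\le C_2\}$ has $Q(A)\ge c$ for a large constant $C_2$. For $Z\in A$ and any $Y$, Jensen's inequality gives
\[
L(Y)\ge\E_S\big[L_S(Z)1_\cE(S,Z)e^{\ip{S,Y-Z}}\big]
\ge\tilde L(Z)\exp\Big(\frac{\ip{\tilde m(Z),Y-Z}}{\tilde L(Z)}\Big).
\]
Hence $L(Y)\ge\frac12\exp(-2C_2\operatorname{dist}(Y,A))$. By Gaussian isoperimetry, $\operatorname{dist}(Y,A)$ has sub-Gaussian tails under $Q$, uniformly in $p$. This proves the second claim.
\end{proof}

Write $L_\mu$ and $L_{\mu'}$ for the two conditional likelihood ratios, and put $\Delta=L_\mu^{\le D}-L_{\mu'}^{\le D}$. We abbreviate $W=W(\mu,\mu')$.

\begin{lem}[Node replacement]\label{lem:swap}
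For $\cA$ as in Lemma~\ref{lem:mom}, $\sum_j\rho^j\|\Delta_j\|_2^2\le CW^2p^{-\kappa}$.
\end{lem}

\begin{proof}
By (F1), the sum equals
\[
(\E_{\mu\mu}-\E_{\mu\mu'}-\E_{\mu'\mu}+\E_{\mu'\mu'})\expD(\rho O),
\]
where the subscripts give the laws of $y$ and $y'$. Condition on $(x,x')$ and telescope over the nodes in each copy. This gives $p^2$ terms, indexed by $(a,b)$. In term $(a,b)$, the variable $y_a$ is integrated against $\mu_{x_a}-\mu'_{x_a}$, and $y'_b$ against $\mu_{x'_b}-\mu'_{x'_b}$. The remaining nodes form a hybrid.

The moment differences $d_\beta(g)=\mu_g[y^\beta]-\mu'_g[y^\beta]$ vanish for $|\beta|\le2\kappa$. They always satisfy $|d_\beta(g)|\le C^{|\beta|}W$.

Let $O_-$ and $w_-$ denote $O$ and $w$ with $\zeta_a$ and $\zeta_b$ set to zero. View $\expD(\rho O)$ as a polynomial in $\zeta_a$ and $\zeta_b$. On the complex unit polydisc, $|O|\le|O_-|+C(1+\|w_-\|)$. By Cauchy's estimate, every Taylor coefficient is bounded by
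\[
\Gamma=\expD(\rho|O_-|)\,e^{C(1+\|w_-\|)}.
\]
Lemma~\ref{lem:mom} gives $\E\Gamma\le C$, after averaging over $(x,x')$.

\emph{Terms with $a\ne b$.} Only monomials $\zeta_a^\beta\zeta_b^{\beta'}$ with $|\beta|,|\beta'|\ge2\kappa+1$ survive. Each contributes at most $W^2(C/\sqrt p)^{|\beta|+|\beta'|}\E\Gamma$. Summing over monomials and over pairs $(a,b)$ gives
\[
CW^2p^2p^{-2\kappa-1}\le CW^2p^{-\kappa}.
\]

\emph{Terms with $a=b$.} The monomial $\zeta_a^\beta$ integrates to $(|u|/\sqrt p)^{|\beta|}d_\beta(x_a)d_\beta(x'_a)$. The orders $|\beta|\ge2\kappa+2$ contribute at most $CW^2p^{-\kappa-1}$ for each $a$.

For $|\beta|=2\kappa+1$, use $O=O_-+\ip{\zeta_a,w_-}$. The coefficient of $\zeta_a^\beta$ is $\rho^{|\beta|}\Psi/\beta!$, where
\[
\Psi=w_-^\beta\exp_{\le D-|\beta|}(\rho O_-).
\]
The function $\Psi$ is odd under a simultaneous sign change of all the remaining $\zeta$'s. Its conditional mean would therefore vanish if each of them carried an independent random sign.

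Insert these signs one node at a time. Each insertion affects only the odd-order Taylor terms in the vector concerned. The linear term has mean zero, so the change starts at order three. The Taylor coefficients again obey a bound of the form $C\Gamma$, for the corresponding hybrid. Each insertion thus costs at most $Cp^{-3/2}$ on average, and
\[
\E\big|\E[\Psi\mid x,x']\big|\le Cp^{-1/2}.
\]
Hence the order $2\kappa+1$ also contributes at most $CW^2p^{-\kappa-1}$ for each $a$. Summing over $a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The pair $(u,\cA)$ has the same law in both models. Revealing it can only increase the Hellinger distance. It therefore suffices to bound the distance between the conditional laws of $Y$, outside an event of probability $Ce^{-cp}$.

Distinguishing whether $|L_\mu-L_{\mu'}|\le2|\Delta|$, we have pointwise
\[
\big(\sqrt{L_\mu}-\sqrt{L_{\mu'}}\big)^2\le\frac{4\Delta^2}{L_\mu}+2\,|L_\mu-L_{\mu'}-\Delta|.
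\]
By Lemma~\ref{lem:poly}, the last term has $Q$-expectation at most $Ce^{-c\sqrt p}$. H\"older's inequality, (F3), and Lemmas~\ref{lem:poly} and~\ref{lem:swap} give
\[
\E_Q\frac{\Delta^2}{L_\mu}\le\|\Delta\|_{1+\rho}^2\,\big\|L_\mu^{-1}\big\|_{(\rho+1)/(\rho-1)}\le CW^2p^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, Corollary \ref{cor} and Remark \ref{rmk:global}}

\begin{lem}\label{lem:motif}
Under Assumption~\ref{as:anchor}, a fixed motif with $e$ edges and $n$ vertices satisfies
\[
|\E T_F-t(F)|\le Cb_p,\qquad \E T_F^2\le Cp^{e-n}.
\]
\end{lem}

\begin{proof}
Condition on $(u,x,X)$. The weights are then fixed and the loadings are independent. Since $F$ is simple, the conditional mean of $T_F$ is $u^e$ times the average over injections of
\[
\prod_vf_{g(v),\iota(v)}\,\mu_{x_{\iota(v)}}[y^{\beta(v)}].
\]
For $G=1$ this gives $\E T_F=t(F)$ exactly. In general, allowing all maps $\iota$ changes the average by $O(1/p)$ and makes it factor over $v$. Assumption~\ref{as:anchor} then gives the bias bound.

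Let $q(Y)$ be the sum over injections in the definition of $T_F$. Distinct multilinear monomials are orthonormal under $Q$, so $\|q\|_2^2\le Cp^n$. Let $L$ be the likelihood ratio of $Y$ given $(u,x,X)$. By (F1), $\|L^{\le2e}\|_2^2=\E\exp_{\le2e}(O)$ with $x'=x$. This is bounded, because $w$ is sub-Gaussian with bounded variance proxy. By (F3),
\[
\E[q(Y)^2\mid u,x,X]=\ip{L^{\le2e},q^2}\le C\|q\|_4^2\le Cp^n.
\]
Multiplying by the squared normalization, which is $O(p^{e-2n})$, proves the second bound.
\end{proof}

The moments of order at most $d$ of $\sum_{j\le k}\pi_j\delta_{z_j}$, including order zero, are the entries of
\[
\mathcal M_d(\pi,z)=\sum_{j\le k}\pi_j(1,z_j)^{\otimes d}.
\]
We use two published results about this map, both for $d\ge3$.
\begin{itemize}
\item Alexander and Hirschowitz \cite{AH} show that the differential of $\mathcal M_d$ at a generic point has rank $\min\{k(M+1),\binom{M+d}{M}\}$. The exceptions are $(d,M,k)=(4,2,5)$, $(4,3,9)$, $(4,4,14)$ and $(3,4,7)$, where the rank is smaller.
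\item Chiantini, Ottaviani and Vannieuwenhoven \cite[Theorem 1.1]{COV} show that if $k(M+1)<\binom{M+d}{M}$, a generic tensor in the image has a unique decomposition with at most $k$ terms. The exceptions are $(d,M,k)=(6,2,9)$, $(4,3,8)$ and $(3,5,9)$.
\end{itemize}
These properties are invariant under translating all atoms and rescaling all weights. They therefore hold for almost every centered probability law.

By the first result, $\kappa_M(k)$ is the least $\kappa\ge1$ for which $\mathcal M_{2\kappa+2}$ has a generically injective differential. The differential of $\mathcal M_{2\kappa_M(k)}$ is never injective. This follows from minimality if $\kappa_M(k)\ge2$. If $\kappa_M(k)=1$, it follows from $k(M+1)>\binom{M+2}{2}$, which holds as $k>M$. Note also that $\kappa_M$ is nondecreasing.

Take $\mu$ at which all these differentials have maximal rank and $\tau\prod_m\sigma_m\ne0$. This excludes a null set.

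\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Every motif used by Algorithm~\ref{alg} has $e-n\le\kappa$. By Lemma~\ref{lem:motif}, the averages in Step 1 have mean absolute error at most $C(\sqrt{p^\kappa/N}+b_p)$.

For small $\cU$, the quantities $\tau$, $\sigma_m$ and $\E u^e$ (with $e$ even) are bounded away from zero. Step 2 is thus Lipschitz near the true values. The moments of order at most $2\kappa+2$ have an injective differential at $\mu$. On a small $\cU$ they therefore determine the law, with a Lipschitz inverse.

The loss is bounded, so it is at most a constant times the error of Step 1, however large that error is. Taking expectations proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $g$ with $k_g$ maximal. By the constant rank theorem, a nonconstant curve of $k_g$-atom laws passes through $\mu_g$ and keeps all moments of order at most $2\kappa$ fixed. Its members are centered probability laws, because orders zero and one are fixed.

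Keep the other groups unchanged. Along the curve, $W(\mu,\mu')$ takes every sufficiently small positive value. Choose $\mu'\in\cU$ with
\[
W(\mu,\mu')=c_0\min\{1,\sqrt{p^\kappa/N}\}.
\]
For small $c_0$, large $p$ and $N\le\exp(p^{1/3})$, Theorem~\ref{thm:info} gives
\[
H^2(P_\mu^{\otimes N},P_{\mu'}^{\otimes N})\le NH^2(P_\mu,P_{\mu'})\le Cc_0^2+CNe^{-c\sqrt p}\le\tfrac14.
\]
Le Cam's two-point bound proves (b).

For the last assertion of the theorem, sufficiency follows from (a). If $N/p^\kappa$ stays bounded along a subsequence, then (b) rules out consistency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency follows from Theorem~\ref{thm:main}(a). For necessity, note that the first marginal of a generic $\mu$ is a generic $k$-atom law on $\R$. It inherits Assumption~\ref{as:weak} by data processing. Every nearby centered $k$-atom law on $\R$ is the first marginal of a law near $\mu$: change the weights and first coordinates, then recenter the other coordinates. Apply Theorem~\ref{thm:main}(b) with $M=1$.
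\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:global}]
Under the stated condition, \cite{COV} shows that a generic $\mu_g$ is the only law with at most $k_g$ atoms that has its moments of order at most $2\kappa+2$. The set of such laws in the closed ball of radius $B$ is compact. Hence any candidate with nearby moments is close to $\mu$, and the local Lipschitz inverse applies as before.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Set aside the first $\lfloor\sqrt p\rfloor$ nodes, and delete the entries of $Y$ that involve them. By the chain rule, this lowers the divergence by at most $C\sqrt p$.

Draw the loadings $\hat y$ of the remaining nodes from the posterior under $\mu$, given $X$ and the remaining entries of $Y$. By (F2) and the monotonicity of information in the signal strength, $\E_\mu\ip{y,\hat y}^2\ge cp^2$, where the inner product is over the remaining nodes. Thus $|\ip{y,\hat y}|\ge c'p$ with probability at least $c'$.

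If $\hat y\ne0$, then for each node $a$ that was set aside,
\[
\frac{\ip{Y_{a\cdot},\hat y}}{\|\hat y\|}=\vartheta\,y_a+Z_a,\qquad \vartheta=\frac{\ip{y,\hat y}}{\sqrt p\,\|\hat y\|}.
\]
Under either model, $|\vartheta|\le B$, and the $Z_a$ are standard normal and independent of each other, of $\hat y$ and of the loadings. Under $\mu$, we have $|\vartheta|\ge c''$ with probability at least $c'$. The empirical distribution of $\vartheta y_a+Z_a$ approaches the law of $\vartheta y+Z$ in probability, uniformly over $|\vartheta|\le B$.

Consider the laws of $\vartheta y+Z$ under $\mu$ with $c''\le|\vartheta|\le B$, and those under $\mu'$ with $|\vartheta|\le B$. Both families are compact. They are disjoint by hypothesis, because Gaussian convolution is injective and $y$ is not identically zero under $\mu$.

The test that checks whether the empirical distribution is near the first family therefore fires with probability at least $c'-o(1)$ under $\mu$, and with probability $o(1)$ under $\mu'$. So the total variation distance, and hence the Hellinger distance, is bounded away from zero. \qed

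\end{document}
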